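\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gau}{\mathcal{G}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A note on two-sided, dimension-free moment bounds for the overlapped batch mean estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the overlapped batch mean (OBM) estimator of the asymptotic covariance $\Sigma$ of a bounded vector-valued function of a uniformly geometrically ergodic Markov chain. For sample size $n$ and batch size $b$, we show that its $L^p$ error in operator norm has the order $\|\Sigma\|\{\sqrt{(r+p)b/n}+(r+p)b/n\}$, where $r$ is the effective rank of $\Sigma$, up to an explicit remainder that depends on the mixing time. The upper and lower bounds hold for every such chain and every initial law, with absolute constants and no logarithmic factors. The remainder is optimal in the worst case. In dimension one, the result improves the bound of Moulines, Naumov and Samsonov (2025) in the batch size, the moment order and the mixing time.
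\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\MK$ be a Markov kernel on $(\mathsf Z,\mathcal Z)$ with invariant law $\pi$, and let $(Z_k)_{k\ge0}$ be the chain started from an arbitrary law $\xi$. Fix a measurable $f:\mathsf Z\to\mathbb R^d$ with $\pi(f)=0$ and Euclidean norm $|f|\le1$. For a batch size $b$, put
\[
S_k=\sum_{j=1}^k f(Z_j),\qquad X_t=\frac{S_{t+b}-S_t}{\sqrt b},\qquad
\Sigma=\lim_{k\to\infty}\frac{\E_\pi[S_kS_k^\top]}{k}.
\]
This note concerns the quadratic forms $\sum_tX_tX_t^\top$ and the overlapped batch mean (OBM) estimator $\hS$ of $\Sigma$, which is built from them. For $d=1$ and a chain with mixing time $\tau$, Moulines, Naumov and Samsonov \cite[Theorem~1]{MNS} used the decomposition of \cite{AC} to prove that, for $p\ge2$ and sample size $n\ge2b+1$,
\begin{equation}
\label{eq:old}
\E_\xi^{1/p}|\hS-\Sigma|^p\lesssim\frac{p\tau^3}{\sqrt n}+\frac{p^2\tau^2\sqrt b}{\sqrt n}+\frac{p^2\tau^2}{\sqrt b}.
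\end{equation}
In Section~\ref{sec:obm} we replace \eqref{eq:old} by a two-sided estimate in operator norm, valid for every $d$. Let $r=\Tr\Sigma/\|\Sigma\|$, with $r=1$ if $\Sigma=0$, and define
\begin{equation}
\label{eq:GR}
\Gau_p=\|\Sigma\|\left(\sqrt{\frac{(r+p)b}{n}}+\frac{(r+p)b}{n}\right),\qquad
\Rem_p=\frac{\tau^2}{b}+\frac{p\tau\min(p\tau,b)}{n}.
\end{equation}
Theorem~\ref{th:main} places the $L^p$ error between $c\,\Gau_p-C\Rem_p$ and $C(\Gau_p+\Rem_p)$ for every chain. Theorem~\ref{th:sharp} shows that $\Gau_p+\Rem_p$ is its exact worst-case order.

The term $\Gau_p$ is the rate of Koltchinskii and Lounici \cite{KL} for the sample covariance of $n/b$ independent Gaussian vectors. Independent log-concave vectors are treated in \cite{ALPT,Zh}. For Markov chains, asymptotic results on batch mean and spectral estimators appear in \cite{FJ,VFJ}. Non-asymptotic upper bounds for related estimators appear in \cite{GP,BIMNS,ZL}. When $d=1$, one can also combine the Hanson--Wright inequality of \cite{Ad} with the convex concentration of \cite{Sa}. That route gives fluctuation terms $\sqrt{pb/n}$ and $pb/n$, but multiplied by variance proxies that can be arbitrarily larger than $\Sigma$. To our knowledge, the dimension-free bound in terms of $\Sigma$ itself and the matching lower bounds are new.

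\paragraph{Problem setting.} The following assumption is in force throughout.
\begin{assum}
\label{A}
There is an integer $\tau\ge1$ such that, for all $k\ge0$,
\[
\sup_{z,z'\in\mathsf Z}\ \sup_{B\in\mathcal Z}|\MK^k(z,B)-\MK^k(z',B)|\le4^{-\lfloor k/\tau\rfloor}.
\]
\end{assum}
The assumption in \cite{MNS} is printed with a ceiling in the exponent, so it implies A\ref{A}. For a bounded function $\varphi$ with values in a finite-dimensional normed space, A\ref{A} gives
\begin{equation}
\label{eq:mix}
\|\MK^k\varphi(z)-\pi(\varphi)\|\le2\cdot4^{-\lfloor k/\tau\rfloor}\sup\|\varphi\|.
\end{equation}
Hence $g=\sum_{k\ge0}\MK^kf$ solves the Poisson equation $g-\MK g=f$, and $|g|\le3\tau$. Set
\[
D_k=g(Z_k)-\MK g(Z_{k-1}),\qquad M_k=D_1+\dots+D_k.
\]
Then $(M_k)$ is a martingale for the natural filtration $(\F_k)$ of the chain, and
\begin{equation}
\label{eq:SM}
|D_k|\le6\tau,\qquad S_k-M_k=\MK g(Z_0)-\MK g(Z_k),\qquad|S_k-M_k|\le6\tau.
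\end{equation}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the trace norm and $\preceq$ for the semidefinite order. For a random vector or matrix $Y$, $\|Y\|_q$ is the $L^q(\PP_\xi)$ norm of $|Y|$ or of $\|Y\|$. The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. We abbreviate
\[
\sigma^2=\|\Sigma\|,\qquad T=\Tr\Sigma,\qquad\eps=\tau/\sqrt b,\qquad K=b/\tau.
\]
By Lemma~\ref{lem:second} below, $\sigma^2\le T\le49\tau$.

Our analysis rests on two propositions. The first bounds the quadratic form over disjoint batches.

\begin{proposition}
\label{prop:upper}
Assume A\ref{A} and $b\ge\tau$. Let $t_1,\dots,t_k\ge0$ be integers with $t_{i+1}\ge t_i+b$. Then, for $p\ge1$,
\[
\Bigl\|\sum_{i=1}^k(X_{t_i}X_{t_i}^\top-\Sigma)\Bigr\|_p
\lesssim\sigma^2\bigl(\sqrt{k(r+p)}+r+p\bigr)+\eps^2\bigl(k+p(p\wedge K)\bigr).
\]
\end{proposition}
\begin{proof}
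See Section~\ref{sec:proofupper}.
\end{proof}

The second shows that the fluctuations of overlapping batches do not cancel.

\begin{proposition}
\label{prop:var}
There is an absolute constant $\Lambda\ge49$ with the following property. Assume A\ref{A}, $\sigma\ge\Lambda\eps$ and $n\ge4b$. Let $v$ be a unit vector with $\Sigma v=\sigma^2v$, and let $F=\sum_{t=0}^{n-b}X_t\ip{X_t}{v}$. Then
\[
\|F-\E_\xi F\|_2\gtrsim\sigma\sqrt{nbT}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proofvar}.
\end{proof}

\section{Applications to the error of the OBM estimator}
\label{sec:obm}
Put $m=n-b+1$ and $\mu=\sqrt b\,S_n/n$. The OBM estimator \cite{MS,FJ} and its error are
\[
\hS=\frac1m\sum_{t=0}^{n-b}(X_t-\mu)(X_t-\mu)^\top,\qquad
\Err_p=\E_\xi^{1/p}\|\hS-\Sigma\|^p.
\]
For $d=1$, this is the estimator in \eqref{eq:old}.

\begin{theorem}
\label{th:main}
Assume A\ref{A}, and let $f:\mathsf Z\to\mathbb R^d$ satisfy $\pi(f)=0$ and $|f|\le1$. For every initial law $\xi$, every $p\ge2$ and all $n\ge2b$,
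\[
c\,\Gau_p-C\,\Rem_p\ \le\ \Err_p\ \le\ C\,(\Gau_p+\Rem_p),
\]
where $\Gau_p,\Rem_p$ are given by \eqref{eq:GR} and $c,C>0$ are absolute constants.
\end{theorem}

For $d=1$, the upper bound becomes
\[
\Err_p\lesssim\frac{\tau^2}b+\sigma^2\Bigl(\sqrt{\frac{pb}n}+\frac{pb}n\Bigr)+\frac{p\tau\min(p\tau,b)}n
\lesssim\frac{\tau^2}b+\tau\Bigl(\sqrt{\frac{pb}n}+\frac{pb}n\Bigr).
\]
Even the weaker expression on the right implies \eqref{eq:old}. In any dimension, if $\sigma>0$ and $n\ge C(r+p^{5/2})\tau^2/\sigma^2$, then the choice $b\asymp\{n\tau^4/((r+p)\sigma^4)\}^{1/3}$ gives
\[
\Err_p\lesssim\sigma^2\Bigl(\frac{(r+p)\tau^2}{n\sigma^2}\Bigr)^{1/3}.
\]
By Markov's inequality, the same bound holds for $\|\hS-\Sigma\|$ with probability at least $1-e^{-p}$. The rate $n^{-1/3}$ agrees with the scalar mean square asymptotics of \cite{FJ}, whereas \eqref{eq:old} gives at best $n^{-1/4}$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
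Let $a=n/b$, so that $\Rem_p=\eps^2\{1+p(p\wedge K)/a\}$. If $b<8\tau$, then $\Rem_p\gtrsim\tau+p\tau/a$. Since $\|\hS\|\le4b$ and $\sigma^2\le T\le49\tau$, both $\Err_p$ and $\Gau_p$ are then $O(\Rem_p)$, and the theorem holds. From now on $b\ge8\tau$.

\medskip\noindent\emph{Step 1: the upper bound.}
Let $V=m^{-1}\sum_{t=0}^{n-b}X_tX_t^\top$ and $\bar X=m^{-1}\sum_{t=0}^{n-b}X_t$. As in \cite{Ho}, we group the indices by their residue modulo $b$. Each of the $b$ classes consists of at most $a$ disjoint batches, and $b/m\le2/a$. Proposition~\ref{prop:upper} and Minkowski's inequality give
\begin{equation}
\label{eq:V}
\|V-\Sigma\|_p\lesssim\Gau_p+\Rem_p.
\end{equation}
Within one class, the vectors $\sqrt bX_t$ add up to a sum of at most $n$ consecutive values $f(Z_j)$. This sum has norm at most $n$ and obeys Lemma~\ref{lem:moments}(b). Therefore, for $q\ge1$,
\begin{equation}
\label{eq:means}
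\|\mu\|_q+\|\bar X\|_q\lesssim\sqrt{\frac{T+q\sigma^2}a}+\frac{\sqrt b}n\min(q\tau,n).
\end{equation}
Since $\hS-V=\mu\mu^\top-\mu\bar X^\top-\bar X\mu^\top$, the choice $q=2p$ yields
\begin{equation}
\label{eq:centre}
\|\hS-V\|_p\lesssim\frac{T+p\sigma^2}a+\frac{p\tau\min(p\tau,b)}n.
\end{equation}
Together, \eqref{eq:V} and \eqref{eq:centre} prove the upper bound.

Both $\Err_p$ and $\Rem_p$ increase with $p$. For the lower bound it is thus enough to prove
\begin{align}
\sigma^2\bigl(\sqrt{p/a}+p/a\bigr)&\lesssim\Err_p+\Rem_p,\label{eq:I}\\
\sigma\sqrt{T/a}+T/a&\lesssim\Err_2+\Rem_2.\label{eq:II}
\end{align}
Fix a unit vector $v$ with $\Sigma v=\sigma^2v$. Replacing $f$ by $\ip vf$ preserves $\sigma$ and does not increase $\Err_p$. We may therefore take $d=1$ in Steps 3 and 4, which prove \eqref{eq:I}.

\medskip\noindent\emph{Step 2: a linear statistic dominated by $\hS$.}
Let $h=\lfloor b/2\rfloor$. Put $\alpha_t=1$ for $0\le t<h$ and $\alpha_t=-1$ for $h\le t<2h$, and write
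\[
N=\frac1h\sum_{t=0}^{2h-1}\alpha_t(M_{t+b}-M_t)=\sum_{\ell=1}^{2b}\beta_\ell D_\ell.
\]
Here $|\beta_\ell|\le1$ for all $\ell$, and $\beta_\ell=\ell/h$ for $\ell\le h$. As $\sum_t\alpha_t=0$, \eqref{eq:SM} shows that $N$ is within $12\tau$ of $h^{-1}\sqrt b\sum_t\alpha_t(X_t-\mu)$. Applying the Cauchy--Schwarz inequality to the projection of this sum on an arbitrary unit vector, we obtain
\begin{equation}
\label{eq:N}
|N|^2\lesssim n\|\hS\|+\tau^2.
\end{equation}

\medskip\noindent\emph{Step 3: proof of \eqref{eq:I} for $p\le\delta a$.}
The absolute constant $\delta\le1/16$ is fixed at the end of this step, and no earlier constant depends on it. We may assume that
\begin{equation}
\label{eq:large}
\sigma^2\sqrt{p/a}\ge\Lambda_1\eps^2
\end{equation}
for a large absolute $\Lambda_1\ge\Lambda^2$, since otherwise \eqref{eq:I} is immediate. Let $k=\lceil p\rceil$. Cut $\{1,\dots,n\}$ into $k$ intervals with lengths in $[n/(2k),2n/k]$. These lengths are at least $4b$. Let $F_j$ be the sum of $X_t^2-\sigma^2$ over the batches $\{t+1,\dots,t+b\}$ contained in the $j$th interval, and let $\nu=\sigma^2\sqrt{nb/k}$. Conditionally on the chain before that interval,
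\begin{itemize}
\item the mean of $F_j$ is $O(n\eps^2/k)$, by Lemma~\ref{lem:second};
\item its standard deviation is at least $c\nu$, by Proposition~\ref{prop:var};
\item its $L^4$ norm is at most $C(\nu+n\eps^2/k)\lesssim\nu$, by \eqref{eq:V} for that interval and \eqref{eq:large}.
\end{itemize}
By Lemma~\ref{lem:anti}, with probability at least $c^k$,
\[
\sum_jF_j\ge ck\nu-Cn\eps^2\gtrsim n\sigma^2\sqrt{p/a},
\]
provided that $\Lambda_1$ is large enough. Hence $\|\sum_jF_j\|_p\gtrsim n\sigma^2\sqrt{p/a}$.

Each remaining batch straddles one of the $k-1$ cuts. These batches form $b-1$ families of $k-1$ disjoint batches. By Proposition~\ref{prop:upper}, their total contribution to $m(V-\sigma^2)$ has $L^p$ norm $O(n\{\sigma^2p/a+\Rem_p\})$. Using also \eqref{eq:centre}, we get
\[
\Err_p\ge c\sigma^2\sqrt{p/a}-C\sigma^2p/a-C\Rem_p.
\]
A sufficiently small $\delta$ now gives \eqref{eq:I}.

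\medskip\noindent\emph{Step 4: proof of \eqref{eq:I} for $p>\delta a$.}
It suffices to bound $\sigma^2p/a$. Let $k=\lceil\Lambda_2p\rceil$ for a large absolute $\Lambda_2$. We always have $\sigma^2\le49K\eps^2$. If also $\sigma^2\le\Lambda_2k\eps^2$, then $\sigma^2p/a\lesssim\Rem_p$ and we are done.

Otherwise $\tau^2\le\sigma^2b/(\Lambda_2k)$, and in particular $b\ge\Lambda_2k/49$. Cut $\{\lceil h/2\rceil+1,\dots,h\}$ into $k$ intervals with lengths of order $b/k$. On these intervals $1/2\le\beta_\ell\le1$. By Lemmas~\ref{lem:second} and \ref{lem:moments}(a), the sum of $\beta_\ell D_\ell$ over each of them has conditional $L^2$ and $L^4$ norms of order $\sigma\sqrt{b/k}$. By Lemma~\ref{lem:anti}, the total of these $k$ sums is at least $c\sigma\sqrt{bk}$ with conditional probability at least $c^k$.

The parts of $N$ before and after these intervals have conditional second moments $O(\sigma^2b)$. So each is at least $-C\sigma\sqrt b$ with conditional probability at least $1/2$. It follows that
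\[
\PP_\xi\bigl(N\ge\sigma\sqrt b\,(c\sqrt k-2C)\bigr)\ge c^k/4,
\]
with $c,C$ independent of $\Lambda_2$. For large $\Lambda_2$, \eqref{eq:N} gives $\hS\ge c'k\sigma^2/a$ on this event, with $c'$ also independent of $\Lambda_2$. Since $k/a\ge\Lambda_2\delta$, we can fix $\Lambda_2$ so that $c'k/a\ge2$. Then
\[
\Err_p\ge(c^k/4)^{1/p}\,\frac{c'k\sigma^2}{2a}\gtrsim\frac{p\sigma^2}a.
\]

\medskip\noindent\emph{Step 5: proof of \eqref{eq:II}.}
We return to general $d$. Orthogonality of the $D_\ell$ and Lemma~\ref{lem:second} give
\[
\E_\xi|N|^2\ge\tfrac14\E_\xi|M_h-M_{\lceil h/2\rceil}|^2\ge cbT-C\tau^2.
\]
By \eqref{eq:N}, $T/a\le C_1(\Err_2+\sigma^2+\eps^2)$ for an absolute $C_1\ge1$. This proves \eqref{eq:II} when $T/a\ge2C_1\sigma^2$.

When $T/a<2C_1\sigma^2$, it suffices to bound $\sigma\sqrt{T/a}$, which is $O(\sigma^2)$. If $\sigma<\Lambda\eps$, this is $O(\Rem_2)$. If $a$ is at most an absolute constant $a_0\ge4$, we use \eqref{eq:I} with $p=2$. In the remaining case, \eqref{eq:means} with $q=4$, applied to $f$ and to $\ip vf$, gives $\|(\hS-V)v\|_2\lesssim\sigma\sqrt T/a$. Proposition~\ref{prop:var} then yields
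\[
\Err_2\ge\|(V-\Sigma)v\|_2-\|(\hS-V)v\|_2\ge c\sigma\sqrt{T/a}-C\sigma\sqrt T/a\gtrsim\sigma\sqrt{T/a},
\]
once $a_0$ is large enough.
\end{proof}

The next result shows that neither term of $\Rem_p$ can be reduced, even among chains with small asymptotic variance.

\begin{theorem}
\label{th:sharp}
Let $\tau,b,n,r_0$ be positive integers and $p,\sigma_0$ positive reals such that
\[
4\le\tau\le b\le n/2,\qquad2\le p\le n/\tau,\qquad e^{-p}\tau^2/n\le\sigma_0^2\le\tau/r_0.
\]
Let $\Err_p^\star$ be the supremum of $\Err_p$ over all $(\MK,\xi,d,f)$ as in Theorem~\ref{th:main} with $\|\Sigma\|\le\sigma_0^2$ and $\Tr\Sigma\le r_0\sigma_0^2$. Then
\[
\Err_p^\star\asymp\sigma_0^2\left(\sqrt{\frac{(r_0+p)b}n}+\frac{(r_0+p)b}n\right)+\frac{\tau^2}b+\frac{p\tau\min(p\tau,b)}n.
\]
This order is attained by stationary chains with finitely many states.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofsharp}.
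\end{proof}

\section{Postponed proofs}

We use the following terminology. Let $\psi\ge0$ be nondecreasing on $[1,\infty)$, with $\psi(\lambda x)\le\lambda^2\psi(x)$ for $\lambda\ge1$. A random variable $Y$ \emph{has tail $\psi$} if
\[
\PP(|Y|>C\psi(x))\le e^{-x}\qquad\text{for all }x\ge1.
\]
Replacing $e^{-x}$ by $Ce^{-x}$ only changes the constant. By Markov's inequality and integration, the property is equivalent to $\|Y\|_q\lesssim\psi(q)$ for all $q\ge1$. We use the same words for conditional laws.

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{sec:proofupper}
We adapt the barrier method of Batson, Spielman and Srivastava \cite{BSS}. Srivastava and Vershynin \cite{SV} applied it to sample covariances, and its variational form is due to Allen-Zhu, Liao and Orecchia \cite{ALO}. We modify the potential in two ways. Weighting the trace of the resolvent by $\Sigma$ removes the dimension. Adding the norm of the resolvent controls the directions in which $\Sigma$ is small but the chain can make rare excursions.

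Let $Q\succeq0$ be $\F_t$-measurable. Apply Lemma~\ref{lem:moments}(b), conditionally on $\F_t$, to the function $Q^{1/2}f/\|Q\|^{1/2}$. For an absolute $C_0\ge1$ and every $x\ge1$, we get
\begin{equation}
\label{eq:Q}
X_t^\top QX_t\le C_0\bigl\{\Tr(Q\Sigma)+\|Q^{1/2}\Sigma Q^{1/2}\|\,x+\|Q\|\,\eps^2x^2\bigr\}
\end{equation}
with conditional probability at least $1-e^{-x}$. The coefficient of $x$ is at most $\min\{\sigma^2\|Q\|,\Tr(Q\Sigma)\}$. Put $\psi(x)=\sigma^2x+\eps^2x^2$. If $\Tr Q\le1$, then \eqref{eq:Q} shows that $X_t^\top QX_t$ has conditional tail $\psi$.

\medskip\noindent\emph{The potential.}
Set
\[
s^2=\sigma^2+\eps^2,\qquad\theta=\min\{1/(4C_0),\sqrt{r/k}\},\qquad\eta^2=T/\theta^2.
\]
For a symmetric matrix $A$ and $u>\lambda_{\max}(A)$, let $R_u=(uI-A)^{-1}$, and define
\[
\Phi(A)=\min_{u>\lambda_{\max}(A)}\bigl\{u+\eta^2\Tr(\Sigma R_u)+s^4\|R_u\|\bigr\}.
\]
Since $\|R_u\|=1/(u-\lambda_{\max}(A))$, the objective is strictly convex in $u$ and diverges at both ends. The minimizer is therefore unique, and it depends continuously on $A$. The function $\Phi$ is monotone for $\preceq$, and $\Phi(A+yI)=\Phi(A)+y$ for real $y$. Hence $\Phi$ is $1$-Lipschitz in operator norm. Also,
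\begin{equation}
\label{eq:Phi0}
\lambda_{\max}(A)\le\Phi(A),\qquad\Phi(0)=2\sqrt{\eta^2T+s^4}\le2T/\theta+2s^2.
\end{equation}
From now on $u$ is the minimizer, $R=R_u$ and $\rho=\eta^2R\Sigma R$. The first-order condition reads $\Tr\rho+s^4\|R\|^2=1$. Together with $\Tr(\Sigma R)^2\le T\Tr(\Sigma R^2)$, it gives
\begin{equation}
\label{eq:foc}
\Tr\rho\le1,\qquad\|R\|\le s^{-2},\qquad\Tr(\Sigma R)\le\theta.
\end{equation}
These three bounds remain true when $u$ is replaced by a larger number.

Let $A$ be $\F_t$-measurable, let $X=X_t$, and let $\Delta=\pm(XX^\top-\Sigma)$ with either sign. Define
\[
Y=\bigl(\Phi(A+\Delta)-\Phi(A)-\Tr(\rho\Delta)\bigr)_+.
\]
Then $Y\le2\|\Delta\|\lesssim b=\eps^2K^2$. We claim that, given $\F_t$,
\begin{equation}
\label{eq:claim}
Y\text{ has tail }\psi,\qquad\E[Y\mid\F_t]\lesssim\sigma^2\theta+\eps^2.
\end{equation}
In the proof of \eqref{eq:claim}, all probabilities and moments are conditional on $\F_t$.

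\medskip\noindent\emph{The tail of $Y$.}
Fix $x\ge1$. Put $y=4C_0\psi(x)$, $\tilde R=R_{u+y}$ and $\tilde\rho=\eta^2\tilde R\Sigma\tilde R$. Since $\|\tilde R\|\le1/y$, \eqref{eq:Q} and \eqref{eq:foc} show that
\[
X^\top\tilde RX\le C_0\theta+1/4\le1/2
\]
with probability at least $1-e^{-x}$. On this event $(u+y)I-A-XX^\top$ is positive definite. By the Sherman--Morrison formula, its inverse is
\[
\tilde R+\frac{\tilde RXX^\top\tilde R}{1-X^\top\tilde RX}\preceq\tilde R+2\tilde RXX^\top\tilde R\preceq2\tilde R.
\]
We evaluate the objective for $A+XX^\top$ at $u+y$, using the first bound for the trace and the second for the norm. As $\tilde R\preceq R$ and $s^4\|\tilde R\|\le s^2$, this gives
\[
\Phi(A+XX^\top)\le\Phi(A)+y+2X^\top\tilde\rho X+s^2.
\]
For either sign, $\Delta\preceq XX^\top+\sigma^2I$ and $|\Tr(\rho\Delta)|\le X^\top\rho X+\sigma^2$. On the same event, therefore,
\[
Y\le y+2X^\top\tilde\rho X+X^\top\rho X+3s^2.
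\]
Both $\rho$ and $\tilde\rho$ are $\F_t$-measurable with trace at most one, and $s^2\le\psi(x)$. So $Y\lesssim\psi(x)$ with probability at least $1-3e^{-x}$.

\medskip\noindent\emph{The mean of $Y$.}
Let $W=X^\top RX+\Tr(\Sigma R)$ and $B=R^{1/2}\Delta R^{1/2}$. The matrix $B$ is a difference $B_1-B_2$ of positive semidefinite matrices whose traces add up to $W$. Hence $\|B\|\le W$ and
\[
B^2\preceq2B_1^2+2B_2^2\preceq2W\,R^{1/2}(XX^\top+\Sigma)R^{1/2}.
\]
Suppose that $W\le1/2$. Then $I-B$ is positive definite, and $(I-B)^{-1}$ is bounded above both by $I+B+2B^2$ and by $(1+2W)I$. Consequently $R'=(uI-A-\Delta)^{-1}=R^{1/2}(I-B)^{-1}R^{1/2}$ satisfies
\[
R'\preceq R+R\Delta R+4W\,R(XX^\top+\Sigma)R,\qquad\|R'\|\le(1+2W)\|R\|.
\]
Evaluating the objective for $A+\Delta$ at $u$ gives $Y\le4W(X^\top\rho X+\sigma^2)+2Ws^2$. If instead $W>1/2$, then $Y\le2WY$. In both cases
\[
Y\le W\,(4X^\top\rho X+6s^2+2Y).
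\]
The second factor has $L^2$ norm $O(s^2)$, by the tail bounds just proved. By \eqref{eq:Q} and \eqref{eq:foc}, the $L^2$ norm of $W$ is $O(\Tr(\Sigma R)+\eps^2\|R\|)=O(\theta+\eps^2/s^2)$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:claim}.

\medskip\noindent\emph{Summation.}
Fix a sign. Let $\Delta_i=\pm(X_{t_i}X_{t_i}^\top-\Sigma)$ and $A_i=\Delta_1+\dots+\Delta_i$, with $A_0=0$. The batches are disjoint, so $A_{i-1}$ is $\F_{t_i}$-measurable. Define $\rho_i$ and $Y_i$ from $A_{i-1}$ and $\Delta_i$ as above. Then
\[
\lambda_{\max}(A_k)\le\Phi(0)+\sum_{i=1}^k\Tr(\rho_i\Delta_i)+\sum_{i=1}^kY_i.
\]
By Lemma~\ref{lem:second}, $|\E[\Tr(\rho_i\Delta_i)\mid\F_{t_i}]|\lesssim\eps^2$. We apply Lemma~\ref{lem:sums} to the sequences $(X_{t_i}^\top\rho_iX_{t_i})$ and $(Y_i)$, and use \eqref{eq:Phi0} and \eqref{eq:claim}. It follows that the positive part of $\lambda_{\max}(A_k)$ has tail
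\[
T/\theta+k\sigma^2\theta+\sigma^2(\sqrt{kx}+x)+\eps^2\{k+x(x\wedge K)\}.
\]
The first two terms are $O(\sigma^2(\sqrt{kr}+r))$. Taking both signs and passing to moments proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:var}}
\label{sec:proofvar}
Let $L=\lceil b\eps/\sigma\rceil$. The inequalities $\sigma\ge\Lambda\eps$ and $\sigma^2\le49\tau$ give $b\ge\Lambda^2\tau/49\ge\Lambda\tau$. Therefore
\begin{equation}
\label{eq:L}
L\le2b/\Lambda,\qquad b\eps\le L\sigma,\qquad L\sigma^2\ge\Lambda\tau^2.
\end{equation}
Fix $k$ with $b\le k\le n-b$. Write $\partial Y=\E[Y\mid\F_{k+L}]-\E[Y\mid\F_k]$; this operator is a contraction in $L^2$. We will show that
\begin{equation}
\label{eq:incr}
\|\partial F\|_2\gtrsim\sigma\sqrt{LbT}.
\end{equation}
The values $k=b,b+L,b+2L,\dots$ provide at least $n/(2L)$ orthogonal martingale increments of $F$, so \eqref{eq:incr} implies the proposition.

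Put $F_t=X_t\ip{X_t}v$. Lemma~\ref{lem:moments}, applied to $f$ and to $\ip vf$, gives $\|X_t\|_4\lesssim\sqrt T$ and $\|F_t\|_2\lesssim\sigma\sqrt T$. We divide the indices $t$ into four groups.

(i) If $t\le k-b$, then $\partial F_t=0$.

(ii) At most $2L$ indices satisfy $k-b<t<k-b+L$ or $k<t<k+L$. They contribute $O(L\sigma\sqrt T)$ to $\partial F$ in $L^2$.

(iii) If $t\ge k+L$, Lemma~\ref{lem:second} gives $\E[F_t\mid\F_t]=\Sigma v+\varphi(Z_t)$ with $|\varphi|\lesssim\eps^2$. By \eqref{eq:mix}, $|\partial F_t|\lesssim\eps^24^{-\lfloor(t-k-L)/\tau\rfloor}$. These indices contribute $O(\tau\eps^2)$, and $\tau\eps^2\le b\eps\sqrt T\le L\sigma\sqrt T$.

(iv) Let $k-b+L\le t\le k$. Put $A_t=M_k-M_t$ and $\zeta=M_{k+L}-M_k$. Let $\tilde F_t$ be $F_t$ with $X_t$ replaced by $(M_{t+b}-M_t)/\sqrt b$. By \eqref{eq:SM}, $\|F_t-\tilde F_t\|_2\lesssim\eps\sqrt T$. By the martingale property and Lemma~\ref{lem:second},
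\[
b\,\E[\tilde F_t\mid\F_{k+L}]=(A_t+\zeta)\ip{A_t+\zeta}v+(t+b-k-L)\Sigma v+O(\tau^2).
\]
Lemma~\ref{lem:moments} and \eqref{eq:L} give $\|\zeta\ip\zeta v\|_2\lesssim L\sigma\sqrt T$. Using \eqref{eq:L} again, we obtain
\[
\bigl\|b\,\partial F_t-A_t\ip\zeta v-\zeta\ip{A_t}v\bigr\|_2\lesssim L\sigma\sqrt T.
\]

Group (iv) has at most $b$ indices. Summing over all four groups gives
\begin{equation}
\label{eq:J}
\|\partial F-J\zeta\|_2\lesssim L\sigma\sqrt T,
\end{equation}
where
\[
J=\ip AvI+Av^\top,\qquad A=\frac1b\sum_{t=k-b+L}^kA_t=\sum_{j=1}^{b-L}\frac jb\,D_{k-b+L+j}.
\]
The matrix $J$ is $\F_k$-measurable, and $\|J\|\le2|A|$. Since $\Sigma v=\sigma^2v$,
\[
\Tr(J\Sigma J^\top)=(T+2\sigma^2)\ip Av^2+\sigma^2|A|^2\ge\sigma^2|A|^2.
\]
The trace norm bound in Lemma~\ref{lem:second} now gives $\E[|J\zeta|^2\mid\F_k]\ge(L\sigma^2-C\tau^2)|A|^2$. Keeping only the orthogonal terms of $A$ with $b/4\le j\le3b/4$, the same lemma gives $\E_\xi|A|^2\ge cbT-C\tau^2$. Recall that $bT\ge\Lambda^2\tau^2$. For large $\Lambda$, \eqref{eq:L} and \eqref{eq:J} imply
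\[
\|\partial F\|_2\ge\sigma\sqrt T\,(c\sqrt{Lb}-CL)\gtrsim\sigma\sqrt{LbT}.
\]
This is \eqref{eq:incr}.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}
\label{sec:proofsharp}
As a function of $(\sigma,T)$, the quantity $\Gau_p$ is nondecreasing in each variable. The upper bound therefore follows from Theorem~\ref{th:main}. For the lower bound we use three stationary chains. Two of them have a kernel of the form
\begin{equation}
\label{eq:refresh}
\MK(z,\cdot)=(1-\gamma)\delta_z+\gamma\pi,\qquad\gamma=2/\tau\le1/2.
\end{equation}
This kernel satisfies A\ref{A}, and summing the autocovariances gives $\Sigma=(\tau-1)\pi(ff^\top)$.

\medskip\noindent\emph{The term $\tau^2/b$.}
Let $\ell=\lfloor\tau/3\rfloor$. Let $(Y_j)$ be a stationary sequence of signs that, at each step, is redrawn uniformly with probability $1/\ell$ and is otherwise unchanged. Put $Z_j=(Y_{j-\ell},\dots,Y_j)$. Two copies driven by the same redraws differ at time $\tau$ with probability at most $(1-1/\ell)^{2\ell}\le1/4$. Iterating this coupling gives A\ref{A}.

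Take $f(Z_j)=(Y_j-Y_{j-\ell})/2$. With $U_j=Y_{j-\ell+1}+\dots+Y_j$, we have $S_k=(U_k-U_0)/2$. Hence $\Sigma=0$ and $\sqrt b\,|\mu|\le\ell/2$. Since $b\ge3\ell$, the event $\{U_t=-\ell,\ U_{t+b}=\ell\}$ has probability at least $e^{-2}(1-e^{-2})/4$. On it, $\sqrt b(X_t-\mu)\ge\ell/2$. Thus
\begin{equation}
\label{eq:ex1}
\Err_p^\star\ge\E_\pi\hS\gtrsim\tau^2/b.
\end{equation}

\medskip\noindent\emph{The term $p\tau\min(p\tau,b)/n$.}
Use \eqref{eq:refresh} on $\{-1,0,1\}$, with $f(z)=z$ and $\pi(\pm1)=q/2$, where $q=e^{-p}\tau/n$. Then $\Sigma\le e^{-p}\tau^2/n\le\sigma_0^2$. Take integers $j\in[n/4,n/2]$ and $\ell\in[p\tau/8,p\tau/4]$, and note that $\ell\le n/4$. Consider the path $(Z_1,\dots,Z_n)$ that equals $1$ at times $j+1,\dots,j+\ell$ and $0$ at all other times. Its probability is at least
\[
(1-q)(1-\gamma q)^n\cdot\frac{\gamma q}2\cdot(1-\gamma)^\ell\cdot\gamma(1-q)\gtrsim\frac{e^{-2p}}{n\tau}.
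\]
There are at least $cn\tau$ such paths, so together they have probability at least $ce^{-2p}$.

Fix one of them, and let $w=\min(\ell,b)$ and $\bar w=\max(\ell,b)\le n/2$. Then $\sqrt b\,\mu=b\ell/n\le w/2$. On the other hand, $\sqrt bX_t\ge3w/4$ for every integer $t$ in
\[
[\,j-b+3w/4,\ j+\ell-3w/4\,]\cap[0,n-b].
\]
The length of this interval is
\[
\min\{\ell+b-3w/2,\ j+\ell-3w/4,\ n-j-3w/4,\ n-b\}\ge\bar w/2,
\]
so it contains at least $\bar w/4$ integers. On this path, therefore,
\[
\hS\ge\frac{\bar ww^2}{64bn}=\frac{\ell\min(\ell,b)}{64n}.
\]
Since $\Sigma\le\tau^2/b$, we get $\Err_p^\star\ge cp\tau\min(p\tau,b)/n-\tau^2/b$. With \eqref{eq:ex1}, this shows that $\Err_p^\star\gtrsim\Rem_p$.

\medskip\noindent\emph{The Gaussian term.}
Use \eqref{eq:refresh} with $\pi$ uniform on the signed standard basis vectors of $\mathbb R^{r_0}$, and let $f(z)=(r_0\sigma_0^2/\tau)^{1/2}z$. Then $|f|\le1$ and $\Sigma=(1-1/\tau)\sigma_0^2I$. For this chain, Theorem~\ref{th:main} gives $\Gau_p\lesssim\Err_p^\star+\Rem_p\lesssim\Err_p^\star$, which completes the proof.\qed

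\section{Probability inequalities}
The first two lemmas hold for every initial law. By the Markov property, they also hold conditionally on $\F_t$ for sums that start after time $t$. Their proofs use a second Poisson equation, for the conditional covariance $\Gamma(z)=\E_z[D_1D_1^\top]$. Repeated Poisson decompositions were used to prove scalar Rosenthal inequalities in \cite{DMNSS}.

\begin{lemma}
\label{lem:second}
Assume A\ref{A}. Then $T\le49\tau$, and the equation $H-\MK H=\Gamma-\Sigma$ has a solution with $\sup_z\|H(z)\|_*\le131\tau^2$. Moreover, for every $k\ge0$,
\[
\|\E_\xi[M_kM_k^\top]-k\Sigma\|_*+\|\E_\xi[S_kS_k^\top]-k\Sigma\|_*\lesssim\tau^2.
\]
\end{lemma}
\begin{proof}
We have $\E_z[M_kM_k^\top]=\sum_{j<k}\MK^j\Gamma(z)$. With \eqref{eq:SM}, this shows that the limit $\Sigma$ exists and equals $\pi(\Gamma)$. Let $\Gamma_\tau(z)=\E_z[M_\tau M_\tau^\top]$. Since $|M_\tau|\le7\tau$, we have $\|\Gamma_\tau\|_*\le49\tau^2$. As $\pi(\Gamma_\tau)=\tau\Sigma$, it follows that $T\le49\tau$. By \eqref{eq:mix}, the solution
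\[
H=\sum_{k\ge0}(\MK^k\Gamma-\Sigma)=\sum_{j\ge0}(\MK^{j\tau}\Gamma_\tau-\tau\Sigma)
\]
has trace norm at most $(8/3)\cdot49\tau^2\le131\tau^2$. The bound for $M_k$ follows from $\E_z[M_kM_k^\top]=k\Sigma+H(z)-\MK^kH(z)$.

For $S_k$, put $\omega=\MK g(Z_0)-\MK g(Z_k)$. Then $S_kS_k^\top-M_kM_k^\top=S_k\omega^\top+\omega S_k^\top-\omega\omega^\top$. We have $|\omega|\le6\tau$ and $|\E_zS_k|\le6\tau$, so it remains to bound
\[
\E_z[S_k\,\MK g(Z_k)^\top]=\sum_{j=1}^k\E_z[f(Z_j)\,\MK^{k-j+1}g(Z_j)^\top].
\]
Its trace norm is $O(\tau^2)$ by \eqref{eq:mix}, because $\pi(g)=0$.
\end{proof}

We will use Pinelis's form of the Burkholder--Rosenthal inequality \cite[Theorem~4.1]{Pi}. For martingale differences $\zeta_j$ with values in a separable Hilbert space, adapted to $(\cH_j)$, and for $q\ge2$, it states that
\begin{equation}
\label{eq:pinelis}
\Bigl\|\sum_j\zeta_j\Bigr\|_q\lesssim\sqrt q\,\Bigl\|\Bigl(\sum_j\E[|\zeta_j|^2\mid\cH_{j-1}]\Bigr)^{1/2}\Bigr\|_q+q\,\Bigl\|\max_j|\zeta_j|\Bigr\|_q.
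\end{equation}

\begin{lemma}
\label{lem:moments}
Assume A\ref{A}. Let $q\ge1$, $k\ge1$ and $\beta_1,\dots,\beta_k\in[-1,1]$. Then
\begin{enumerate}
\item[(a)] $\|\sum_{j=1}^k\beta_jD_j\|_q\lesssim\sqrt{qkT}+q\tau$;
\item[(b)] $\|M_k\|_q+\|S_k\|_q\lesssim\sqrt{kT}+\sigma\sqrt{qk}+q\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $q\ge2$.

(a) We use a variant of Khas'minskii's lemma. Let $\kappa=262\tau^2$ and $\phi=1+\Tr H/\kappa$, so that $1/2\le\phi\le3/2$. Since $\Tr\Gamma\ge0$,
\[
\MK\phi=\phi\Bigl(1-\frac{\Tr\Gamma}{\kappa\phi}+\frac T{\kappa\phi}\Bigr)\le\phi\exp\Bigl\{-\frac2{3\kappa}(\Tr\Gamma-3T)\Bigr\}.
\]
Put $V_k=\sum_{j<k}\Tr\Gamma(Z_j)$. The last inequality shows that $\phi(Z_k)\exp\{2(V_k-3kT)/(3\kappa)\}$ is a supermartingale. Hence $\E_\xi\exp\{2(V_k-3kT)/(3\kappa)\}\le3$, and so $\|V_k^{1/2}\|_q\lesssim\sqrt{kT}+\tau\sqrt q$. Now apply \eqref{eq:pinelis}, using $|D_j|\le6\tau$.

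(b) By \eqref{eq:SM}, it suffices to treat $M_k$. Let $J=\lceil q\rceil$. If $k\le J$, then $|M_k|\le6\tau J$ and we are done. Otherwise, cut $\{1,\dots,k\}$ into $J$ intervals of length at most $L=2k/J$, and let $\zeta_j$ be the increment of $M$ over the $j$th interval.

Put $\lambda=\sqrt{kT}+\tau$ and $\Psi(y)=(\lambda^2+|y|^2)^{1/2}$. Then $|\nabla\Psi|\le1$ and $\nabla^2\Psi\preceq I/\lambda$. With $v_j=\nabla\Psi(\zeta_1+\dots+\zeta_{j-1})$, Taylor's formula gives
\[
|M_k|\le\Psi(M_k)\le\lambda+\sum_{j=1}^JU_j,\qquad U_j=|\ip{v_j}{\zeta_j}|+\min\{|\zeta_j|^2/\lambda,\ 2|\zeta_j|\}.
\]
Condition on the chain before the $j$th interval, and apply (a) to $f$ and to $\ip{v_j}f$. Then $|\zeta_j|$ has tail $\max\{\sqrt{LTx},\tau x\}$, and $\ip{v_j}{\zeta_j}$ has tail $\sigma\sqrt{Lx}+\tau x$. Therefore $U_j$ has conditional tail $\gamma x$, where $\gamma=\sigma\sqrt L+\tau+LT/\lambda$. Successive conditioning gives $\E_\xi\exp(c\sum_jU_j/\gamma)\le2^J$. Consequently
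\[
\|M_k\|_q\lesssim\lambda+q\gamma\lesssim\sqrt{kT}+\sigma\sqrt{qk}+q\tau.\qedhere
\]
\end{proof}

The last two lemmas are elementary facts about a general filtration $(\cH_i)$.

\begin{lemma}
\label{lem:sums}
Let $\alpha\ge0$, $\beta>0$ and $K\ge1$. Let $Y_1,\dots,Y_k$ be adapted, with $0\le Y_i\lesssim\beta K^2$. Suppose that $Y_i$ has tail $\alpha x+\beta x^2$ given $\cH_{i-1}$. Then $\sum_{i=1}^k(Y_i-\E[Y_i\mid\cH_{i-1}])$ has tail
\[
\alpha(\sqrt{kx}+x)+\beta\{k+x(x\wedge K)\}.
\]
\end{lemma}
\begin{proof}
After rescaling $\alpha$ and $\beta$, we may take the constants in the hypotheses to be one. Write $Y_i=Y_i'+\beta U_i^2$, where $Y_i'=\min(Y_i,2\alpha^2/\beta)$ and $0\le U_i\le K$. On the event $Y_i\le\alpha x+\beta x^2$ we have $Y_i'\le2\alpha x$ and $U_i\le\sqrt2\,x$. To check this, consider $x\le\alpha/\beta$ and $x>\alpha/\beta$ separately.

The conditionally centred $Y_i'$ therefore has conditional Laplace transform at most $\exp(C\lambda^2\alpha^2)$ for $|\lambda|\alpha\le c$. By Chernoff's bound, the sum of these centred variables has tail $\alpha(\sqrt{kx}+x)$. Also $\E[U_i^2\mid\cH_{i-1}]\lesssim1$. It remains to show that $\sum_iU_i^2$ has tail $k+x(x\wedge K)$.

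For $\ell>0$, put $W_\ell=\sum_iU_i(U_i\wedge\ell)$. The inequality $e^y\le1+ye^y$ gives
\[
\E\Bigl[\exp\frac{U_i(U_i\wedge\ell)}{2\ell}\Bigm|\cH_{i-1}\Bigr]\le1+\frac{\E[U_i^2e^{U_i/2}\mid\cH_{i-1}]}{2\ell}\le e^{C/\ell}.
\]
Hence $W_\ell\le C_2(k+\ell x)$ with probability at least $1-e^{-x}$, for an absolute $C_2\ge1$. The choice $\ell=K$ gives $\sum_iU_i^2\lesssim k+Kx$. The choice $\ell=2C_2(\sqrt k+x)$ gives $W_\ell<\ell^2$. This forces $U_i<\ell$ for all $i$, and so $\sum_iU_i^2=W_\ell\lesssim k+x^2$. We use the first choice if $x\ge K$ and the second otherwise.
\end{proof}

\begin{lemma}
\label{lem:anti}
Let $\nu>0$, and let $\zeta_1,\dots,\zeta_k$ be real martingale differences with $\E[\zeta_i^2\mid\cH_{i-1}]\gtrsim\nu^2$ and $\E[\zeta_i^4\mid\cH_{i-1}]\lesssim\nu^4$. Then
\[
\PP(\zeta_1+\dots+\zeta_k\ge ck\nu\mid\cH_0)\ge c^k.
\]
\end{lemma}
\begin{proof}
H\"older's inequality gives $\E[(\zeta_i)_+\mid\cH_{i-1}]=\frac12\E[|\zeta_i|\mid\cH_{i-1}]\gtrsim\nu$. By the Paley--Zygmund inequality, $\PP(\zeta_i\ge c\nu\mid\cH_{i-1})\ge c$. Intersecting these $k$ events proves the claim.
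\end{proof}

\end{document}
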